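# A SHARP THRESHOLD FOR UNIQUE PREIMAGES AND SURJECTIVITY OF GAUSSIAN RESIDUAL RECTIFIER NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual networks are usually made invertible by a worst-case condition on the weights, such as contractivity or monotonicity. In this paper, we find the exact threshold at which a fully connected residual map with independent Gaussian weights stops determining its input. We treat the unit $x+\max(0,Wx+b)$ on $\mathbb R^n$, and blocks whose branch has any fixed number of rectifier layers of widths proportional to $n$. The threshold is at mean-square gain $g=1$, which for the unit is He initialization. For $g<1$, a nonzero input chosen independently of the weights is the only preimage of its output, fixed-point iteration recovers it, and the map is onto. For $g>1$, the map has degree zero, it is not onto, and almost every input shares its output with another input. Both statements fail with probability exponentially small in $n$. The loss of uniqueness extends to periodic convolutions with $n$ channels on images whose side is a prime power.

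*2020 Mathematics Subject Classification.* Primary: 68T07; Secondary: 60B20, 90C33.

*Key words and phrases.* Invertible residual networks, rectifier networks, fixed-point algorithms, Brouwer degree, Kac–Rice formula.

## 1. Introduction.

A rectifier erases the negative part of its argument, while a skip connection carries the input past the rectifier. Whether the output of a residual unit determines its input depends on the balance between these two paths.

Behrmann et al. [4] invert $x+f(x)$ by fixed-point iteration when $f$ is a contraction. For the unit $x+\max(0,Wx+b)$, Wang, An, Liu and Li [21] weaken this to a monotonicity condition on $W+W^T$ and give another iteration. They also draw Gaussian weights, biases and inputs in dimension 10, and record how often the input is recovered as the weights are scaled up. The success rate falls, but sufficient conditions cannot say where it must fall, or whether the algorithm or the network is responsible.

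In this paper, we locate the transition in high dimension and show that it is a change in the topology of the network. For the unit, it occurs at weight variance $2/n$. This is four times the variance allowed by the condition of [21], and eight times that allowed by [4].

The main contributions concern Gaussian units and blocks, and hold with probability at least $1-Ce^{-cn}$: i) below gain one, the output of a given nonzero input has no other preimage anywhere in $\mathbb R^n$, and the plain fixed-point algorithm finds the input; ii) above gain one, the degree is zero instead of one, so the map is not onto and uniqueness fails at almost every input simultaneously; and iii) the same threshold governs compositions of a fixed number of independent blocks, and the failure of uniqueness passes to periodic convolutions on images of prime-power side.

**Related work:** Inverting a residual unit is a linear complementarity problem. The P-matrix criterion for global invertibility and the use of degree are classical in that subject [8]. Injectivity of Gaussian layers without a skip connection is studied in [15, 16, 22], where the parameter is the expansion ratio.

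Gain one is the edge of chaos of mean-field theory [17]. Agarwala and Schoenholz [2] predict convergence of fixed-point iteration up to this point, assuming free independence of the weights and the fixed point. In the related Lotka–Volterra model, Bunin [6] predicts a unique equilibrium up to variance $2/n$, while the rigorous result of [7] covers the monotone range, below $1/(2n)$. Such predictions follow a typical trajectory or a typical solution. Our main task is to exclude all other solutions below the threshold, and all solutions for a random target above it. To our knowledge, neither has been done before for residual rectifier maps.

We borrow several ideas. Kac–Rice counts of fixed points of random networks appear in [14, 20]. Sign symmetry is used for complementarity problems in [18] and for rectifier Jacobians in [12]. Lemma 3 combines Gaussian conditioning [5] with a form of the weight distribution condition [9, 11]. Section 5 compares the model with a planted one, in the spirit of [1].

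**Organization.** Section 2 states the main theorem. Section 3 analyses the fixed-point algorithm, and Section 4 proves uniqueness below the threshold. Section 5 treats the regime above it. Section 6 covers deep and convolutional networks, and Section 7 concludes.

## 2. The threshold for residual units and blocks.

Write $\phi(x)=\max(0,x)$, applied entrywise, and $\|\cdot\|$ for the Euclidean or operator norm. Fix a bias scale $\beta\ge0$. A *Gaussian layer* with $m$ outputs and gain $s>0$ is a map $u\mapsto\phi(Wu+b)$, where $b=\beta w$ and $\bar W=[W,w]$ has independent $N(0,2s^2/m)$ entries.

We consider two kinds of map $F(x)=x+f(x)$ on $\mathbb R^n$. A *unit* of gain $g$ is

$$F(x)=x+\phi(Wx+b), \tag{1}$$

where the branch is a Gaussian layer of gain $g$. Thus $g=1$ is the initialization of He et al. [13]. A *block* is

$$F(x)=x+Vh(x). \tag{2}$$

Here $h$ is a composition of $\ell\ge1$ independent Gaussian layers, with matrices $W_j$, gains $s_j$ and widths $n/a\le n_j\le an$. The independent matrix $V$ has independent $N(0,1/n)$ entries. The gain of the block is $g=s_1\cdots s_\ell$. A scalar factor in $V$ can be moved into $s_\ell$. For both kinds, $\mathbb E\|f(x)\|^2=g^2\|x\|^2$ when $\beta=0$.

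An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-Ce^{-cn}$. The positive constants $C,c$ may depend on $\ell$, $a$, the gains and fixed tolerances, but not on $n$, $\beta$ or the input. We use standard norm bounds for Gaussian matrices, and concentration of Lipschitz functions of Gaussian vectors and on spheres [19], without further comment.

An input is *regular* if $F$ is affine near it. All inputs outside a finite union of hyperplanes are regular. A *twin* of $x$ is a point $x'\ne x$ with $F(x')=F(x)$.

**Theorem 1.** *Let $F$ be a unit or a block of gain $g$.*

*(i) Let $g<\theta<1$. Fix $x^*$ with $(x^*,\beta)\ne0$, and put $y=F(x^*)$. Then w.o.p. $x^*$ is the only solution of $F(x)=y$, the map $F$ has degree one and is onto, and the iteration $x_0=y$, $x_{k+1}=y-f(x_k)$ satisfies*

$$\|x_k-x^*\|\le\theta^k\|x_0-x^*\|\quad\text{for all }k\ge0. \tag{3}$$

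*(ii) Let $g>1$. Then w.o.p. $F$ has degree zero, $F$ is not onto, and every regular input has a twin.*

In part (i), the input is fixed in advance but its competitors range over all of $\mathbb R^n$. A union bound covers any fixed set of $e^{cn/2}$ nonzero inputs. In part (ii), one event covers all regular inputs, however they are chosen.

### 2.1. Comparison to [4] and [21].

For a unit, $\|W\|\to2\sqrt2\,g$, and the smallest eigenvalue of $W+W^T$ tends to $-4g$. So, apart from their endpoints, the contractive condition $\|W\|<1$ of [4] covers $g<1/\sqrt8$, and the condition $W+W^T\succeq-2I$ of [21] covers $g<1/2$. For a block with square layers, requiring the product of the matrix norms to be below one gives $g<8^{-\ell/2}/2$. The threshold in Theorem 1 is $g=1$ at every fixed depth.

Those conditions give invertibility at all inputs at once, which part (i) does not assert. Nor should it be expected. A real eigenvalue of $W$ below $-1$ violates the P-matrix criterion, and for $g>1/\sqrt2$ the expected number of such eigenvalues is of order $\sqrt n$ [10].

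### 2.2. Patterns and degree.

A *pattern* $S=(D_1,\dots,D_\ell)$ is a list of diagonal $0/1$ matrices, one for each rectifier layer; a unit has $\ell=1$. There are $2^N$ patterns, where $N\le Cn$ is the number of rectifiers. Replacing the rectifiers by the $D_j$ gives an affine map $(I+J_S)x+c_S$. It agrees with $F$ wherever $S$ records the positive pre-activations.

Each $\det(I+J_S)$ is a polynomial in the weights that equals one at zero, so almost surely none vanishes. Then $F$ is proper with finite fibres and has a Brouwer degree. This degree is invariant under proper homotopy, is multiplicative under composition, and is the sum of the local degrees over any fibre. At a regular input the local degree is the sign of the Jacobian determinant. Hence

$$\deg F\ne\pm1\quad\Longrightarrow\quad\text{every regular input has a twin.} \tag{4}$$

In proving part (i), we rescale so that $\|x^*\|^2+\beta^2=1$.

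**Lemma 2.** *Fix $\epsilon>0$. The following hold w.o.p.*

*(a) All weight matrices, with their bias columns, have norm at most $C$.*

*(b) All pre-activations at $x^*$ have modulus at least $e^{-\epsilon n}$. Hence $F$ is affine on a ball of radius $ce^{-\epsilon n}$ about $x^*$.*

*(c) $\|(I+J_S)^{-1}\|\le e^{Cn^2}$ for every pattern $S$.*

*In particular, w.o.p. every twin $x$ of $x^*$ satisfies $ce^{-n}\le\|x-x^*\|\le e^{Cn^2}$.*

*Proof.* Part (a) is standard. Given the earlier layers, the pre-activations of a layer are independent centred Gaussians. By induction on the layer, their common variance is w.o.p. at least $c/n$. A union bound gives (b).

For (c), let $M$ be an $n\times n$ matrix with independent Gaussian rows and mean $I$. Let $d_k$ be its leading principal minors, with $d_0=1$. Given the first $k-1$ rows, $d_k$ is Gaussian with mean $d_{k-1}$. Any Gaussian $Z$ with mean $\mu\neq0$ has $\mathbb P(|Z|\le t|\mu|)\le t$ for $t\le1/2$, since its density at distance $d$ from the mean is at most $1/(d\sqrt{2\pi e})$. Therefore

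$$\mathbb P(|\det M|\le t^n)\le nt. \tag{5}$$

Apply this to $I+J_S$, conditioning on the hidden layers in the case of a block, with $t=2^{-N}e^{-n}$. Sum over $S$ and use $\|M^{-1}\|\le\|M\|^{n-1}/|\det M|$.

For the last assertion, $F$ is injective on the ball in (b), and every solution has the form $(I+J_S)^{-1}(y-c_S)$ with $\|y\|,\|c_S\|\le C$. ∎

## 3. Fixed-point inverse algorithm.

In this section we prove (3). The algorithm is that of [4]:

1) Let $x_0=y$;

2) for $k=0,1,\dots$, set $x_{k+1}=y-f(x_k)$.

The branch need not be a contraction. However, the algorithm only visits a small subspace before it reaches the affine neighbourhood of $x^*$.

We say that $u_1,\dots,u_k$ are *chosen adaptively* for a matrix $M$ if each $u_i$ is a function of $Mu_1,\dots,Mu_{i-1}$ and of randomness independent of $M$.

**Lemma 3.** *For each $\eta\in(0,1)$ there is $\epsilon>0$ with the following property. Let $\bar W$ be the matrix of a Gaussian layer with $m$ outputs and gain $s$. With probability at least $1-Ce^{-cm}$, the map $u\mapsto\phi(\bar Wu)$ is $(1+\eta)s$-Lipschitz on the span of $k\le\epsilon m$ adaptively chosen vectors. Likewise, w.o.p. $V$ has norm at most $1+\eta$ on the span of at most $\epsilon n$ adaptively chosen vectors.*

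*Proof.* Orthonormalize the vectors as they are chosen. When one lies in the previous span, add an arbitrary new direction, if any remains. By rotation invariance, the images of the resulting orthonormal vectors are independent Gaussian vectors. This proves the claim for $V$. For $\bar W$, it remains to show that $v\mapsto\sqrt{2/m}\,\phi(\Xi v)$ is $(1+\eta)$-Lipschitz, where $\Xi$ is an $m\times k$ standard Gaussian matrix with rows $\xi_i^T$.

The hyperplanes $\xi_i^\perp$ cut $\mathbb R^k$ into at most $2(em/k)^k$ open cells. On the cell with sign vector $\sigma$, the derivative has Gram matrix

$$\frac1m\sum_i\xi_i\xi_i^T+\frac1m\sum_i\sigma_i\xi_i\xi_i^T .$$

For small $\epsilon$, the first term has norm at most $1+\eta$ with the required probability.

For the second term, fix a unit vector $v$. Multiplying the $\xi_i$ by independent random signs preserves their law and the numbers $\langle\xi_i,v\rangle^2$, and multiplies every cell's sign vector by these signs. So, for $0<t\le1/4$ and $Z\sim N(0,1)$,

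$$\mathbb E\max_\sigma e^{t\sum_i\sigma_i\langle\xi_i,v\rangle^2}\le2(em/k)^k\,(\mathbb E\cosh tZ^2)^m\le2(em/k)^ke^{3t^2m}.$$

Take $t=\eta/12$, and apply Markov's inequality on a $1/4$-net of at most $9^k$ unit vectors. The set of sign vectors is closed under negation. Hence the second term has norm at most $\eta$ on all cells, except with probability $2(9em/k)^ke^{-\eta^2m/48}$. This is exponentially small when $\epsilon$ is small, and $\sqrt{1+2\eta}\le1+\eta$. ∎

**Proposition 4.** *Under the assumptions of Theorem 1(i), w.o.p. (3) holds, $x^*$ is regular, and $J=Df(x^*)$ has spectral radius less than one.*

*Proof.* Choose $\theta_1\in(g,\theta)$ and $\eta>0$ with $(1+\eta)^{\ell+1}g\le\theta_1$. Put $T=\lfloor\epsilon' n\rfloor$ for a small constant $\epsilon'$. We may assume that $n$ is large enough for $\sqrt n\,\theta_1^T\le\theta^T$.

Computing $y$ and the first $T$ iterates applies each weight matrix to $T+1$ adaptively chosen vectors. Since $x_{k+1}-x^*=f(x^*)-f(x_k)$, Lemma 3 gives w.o.p.

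$$\|x_k-x^*\|\le\theta_1^k\|x_0-x^*\|,\qquad k\le T.$$

Next, fix a coordinate vector $v$. Computing $f(x^*)$ and then $Jv,\dots,J^Tv$, the first $T$ powers of $J$ applied to $v$, is another adaptive procedure. A Lipschitz bound also bounds the derivative, so w.o.p. $\|J^kv\|\le\theta_1^k$ for $k\le T$. A union bound over $v$ gives $\|J^k\|\le\sqrt n\,\theta_1^k$ for $k\le T$. At $k=T$ this is at most $\theta^T$, and hence

$$\|J^k\|\le\sqrt n\,\theta^k\quad\text{for all }k.$$

Use Lemma 2(b) with $\epsilon$ so small that $F$ is affine within distance $C\theta^T$ of $x^*$, where $C$ bounds $\|x_0-x^*\|$. By induction on $k\ge T$, the iterates stay in this ball and

$$\|x_k-x^*\|=\|J^{k-T}(x_T-x^*)\|\le\sqrt n\,\theta^{k-T}\theta_1^T\|x_0-x^*\|\le\theta^k\|x_0-x^*\|.\qquad∎$$

## 4. Uniqueness below the threshold.

Convergence from one starting point says nothing about distant solutions. In this section we exclude them by counting.

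### 4.1. Counting solutions.

For a matrix $A$ with $n$ columns, define

$$\Delta(A)=\int_0^\infty e^{-s}\det\Big(I+\frac snA^TA\Big)\,ds=\sum_{k=0}^n\frac{k!}{n^k}E_k(A^TA), \tag{6}$$

where $E_k$ is the $k$th elementary symmetric function of the eigenvalues. Put $\kappa(\rho)=\rho^{-1}e^{(1-\rho^{-2})/2}$ and $\kappa(0)=0$. Then $\kappa$ increases on $[0,1]$, $\kappa\le\kappa(1)=1$, and $\kappa(\rho)\le2\rho$.

We need one determinant inequality. If $B-I$ has rank at most one and $M\succeq0$, then

$$\det(B^TB+M)\le\max(1,\|B\|^2)\det(I+M). \tag{7}$$

Indeed, $B$ is the identity on a hyperplane, so at most one singular value exceeds one. Thus $B^TB\preceq I+\mu qq^T$ for a unit vector $q$, with $1+\mu=\max(1,\|B\|^2)$. The matrix determinant lemma gives (7).

**Lemma 5.** *Let $V$ be $n\times m$ with independent $N(0,1/n)$ entries. Let $u:\mathbb R^n\to\mathbb R^m$ be deterministic and affine on each part of a finite Borel partition, with linear part $A=A(x)$. Put $\rho=\|u(x)\|/\|x\|$. For every Borel set $\Omega\subset\mathbb R^n\setminus\{0\}$,*

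$$\mathbb E\,\#\{x\in\Omega:x+Vu(x)=0\}\le\sqrt n\int_0^\infty\mathbb E_\omega\Big[1_\Omega\,(1+2\|A\|)\,\kappa(\rho)^{n-1}\Delta(A)^{1/2}\Big]\frac{dr}r ,$$

*where the bracket is evaluated at $x=r\omega$, and $\omega$ is uniform on the unit sphere.*

*Proof.* By additivity we may assume that $u$ is affine. Nonzero solutions lie in the open set $\{u\ne0\}$. There $x+Vu(x)$ is a smooth Gaussian field with nondegenerate values, and its derivative $I+VA$ is almost surely invertible. Under these conditions the Kac–Rice formula [3, Theorem 6.2] gives the expected count as

$$\int_{\Omega\cap\{u\neq0\}} p(x)\,\mathbb E\big[\,|\det(I+VA)|\ \big|\ Vu(x)=-x\big]\,dx .$$

Here $p(x)=(n/2\pi e)^{n/2}\|x\|^{-n}\kappa(\rho)^n$ is the density of $Vu(x)$ at $-x$.

Under the conditioning, $I+VA$ has the law of $B+VPA$, with $V$ unconditioned. Here $P$ is the projection onto $u^\perp$, and $B=I-xu^TA/\|u\|^2$ has norm at most $1+\|A\|/\rho$.

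For any $Y$, expand the determinant of $B+VY=[I,V]\begin{bmatrix}B\\Y\end{bmatrix}$ by the Cauchy–Binet formula. Distinct minors of $V$ are orthogonal, and a $k\times k$ minor has second moment $k!/n^k$. A second use of Cauchy–Binet gives

$$\mathbb E\det(B+VY)^2=\int_0^\infty e^{-s}\det\Big(B^TB+\frac snY^TY\Big)\,ds .$$

Take $Y=PA$. By (7), the conditional expectation above is at most $(1+\|A\|/\rho)\Delta(A)^{1/2}$.

Finally, pass to polar coordinates. Stirling's formula gives $(n/2\pi e)^{n/2}|S^{n-1}|\le\sqrt n$, and $\kappa(\rho)(1+\|A\|/\rho)\le1+2\|A\|$. ∎

**Proposition 6.** *Under the assumptions of Theorem 1(i), w.o.p. $x^*$ has no twin.*

*Proof.* In Sections 4.2 and 4.3 we construct a Gaussian matrix $V$ as in Lemma 5, and a piecewise affine map $u$ and an event $\mathcal G$ that are jointly independent of $V$. The event $\mathcal G$ holds w.o.p. On $\mathcal G$ and the event of Lemma 2, every twin gives a solution of

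$$v+Vu(v)=0,\qquad ce^{-n}\le\|v\|\le e^{Cn^2}. \tag{8}$$

Moreover, at $v=r\omega$ with $\omega$ independent and uniform, and uniformly in $r$,

$$\|A\|\le C\text{ on }\mathcal G,\qquad\mathbb E[1_{\mathcal G}\Delta(A)]\le Cn,\qquad\mathbb P(\mathcal G,\ \rho>\theta)\le Ce^{-cn}. \tag{9}$$

Given these facts, apply Lemma 5 conditionally on $u$ and $\mathcal G$, and then the Cauchy–Schwarz inequality. The expected number of solutions of (8) on $\mathcal G$ is at most

$$C\sqrt n\cdot n^2\cdot\sqrt n\,\big(\kappa(\theta)^{2n-2}+Ce^{-cn}\big)^{1/2}.$$

This is exponentially small because $\kappa(\theta)<1$. ∎

### 4.2. Blocks.

Take $u(v)=h(x^*+v)-h(x^*)$, and let $\mathcal G$ be the event that all hidden matrices have norm at most $C$. Lemma 2 gives (8), and the first bound in (9) is immediate. The third follows from Lemma 3, since evaluating $h$ at $x^*$ and $x^*+r\omega$ applies each matrix to two vectors.

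For the second bound, put $A_0=I$ and $A_j=D_jW_jA_{j-1}$, with the pattern taken at $x^*+r\omega$. Then $A=A_\ell$. Given $\omega$ and the earlier layers, the rows $a_i^T$ of $A_j$ are independent and identically distributed. Negating a row of $\bar W_j$ reverses the sign of its pre-activation and preserves the outer product of the corresponding row of $W_jA_{j-1}$. Hence

$$\mathbb E\,a_ia_i^T\preceq\frac{s_j^2}{n_j}A_{j-1}^TA_{j-1}.$$

For $m$ independent and identically distributed vectors, Cauchy–Binet gives

$$\mathbb E\,E_k\Big(\sum_ia_ia_i^T\Big)=\binom mk k!\,E_k(\mathbb E\,a_1a_1^T)\le E_k(m\,\mathbb E\,a_1a_1^T).$$

The function $E_k$ is monotone on positive semidefinite matrices. By induction, $\mathbb E\,E_k(A^TA)\le\binom nkg^{2k}$. Therefore (6) gives

$$\mathbb E\,\Delta(A)\le\sum_{k\ge0}g^{2k}=\frac1{1-g^2}. \tag{10}$$

### 4.3. Units.

A unit has only one matrix, so we first separate its action on the input. Put $\gamma=\sqrt2\,g$, $\hat x=(x^*,\beta)$ and $z=\bar W\hat x$. Since $\|\hat x\|=1$, we can write

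$$\bar W=z\hat x^T+\gamma VP,\qquad P=I-\hat x\hat x^T,$$

where $V$ is independent of $z$ and has independent $N(0,1/n)$ entries. We append a zero to vectors of $\mathbb R^n$ when needed.

Let $\psi(w)=\phi(z+w)-\phi(z)$. If $x^*+\delta$ is a twin and $w=W\delta$, then $\delta=-\psi(w)$. Consequently

$$H(w)+\gamma VP\psi(w)=0,\qquad\text{where }H(w)=w+\langle x^*,\psi(w)\rangle z .$$

Let $\Sigma$ be a diagonal sign matrix with $\Sigma x^*\ge0$. Let $\mathcal G$ be the event that $\|\phi(\Sigma z)\|$ and $\|\phi(-\Sigma z)\|$ are both at most $\theta$. It holds w.o.p., because both have mean square $g^2$. On $\mathcal G$ we have $\|z\|\le2$, and $|\langle x^*,Dz\rangle|\le\theta$ for every diagonal $0/1$ matrix $D$.

Thus $H$ maps each line parallel to $z$ to itself, with slopes at least $1-\theta$. Its derivatives $B=I+zx^{*T}D$ satisfy $\det B\ge1-\theta$, $\|B\|\le3$ and $\|B^{-1}\|\le C$. So $H$ is a piecewise affine bi-Lipschitz homeomorphism fixing zero. Set

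$$v=H(w),\qquad u(v)=\gamma P\psi(H^{-1}v)$$

on $\mathcal G$, and $u=0$ off $\mathcal G$. Since $\|\delta\|\le\|w\|\le C\|\delta\|$, Lemma 2 gives (8). The derivative of $u$ is $A=\gamma PDB^{-1}$, where $D$ is the pattern of $z+w$. This gives the first bound in (9).

By (7), $\Delta(A)\le C\Delta(\gamma D)$. The point $z+w$ lies on the line $r\omega+\mathbb Rz$, and almost surely in an open orthant. The line meets at most $n+1$ open orthants, and by sign symmetry all orthants are equally likely to be met. Hence

$$\mathbb E[1_{\mathcal G}\Delta(A)]\le C(n+1)\,2^{-n}\sum_D\Delta(\gamma D)\le\frac{C(n+1)}{1-g^2},$$

where we used $2^{-n}\sum_DE_k(\gamma^2D)=\binom nkg^{2k}$.

For the third bound, write $\omega=\xi/\|\xi\|$ with $\xi$ an independent copy of $z$. Then $w=r\omega+tz$ with $t=-\langle x^*,\psi(w)\rangle$. Fix $\theta_1\in(g,\theta)$. Lemma 3, applied to the matrix $[z,\xi]$, gives w.o.p.

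$$\|\psi(w)\|^2\le\theta_1^2\big(t^2+r^2/\|\xi\|^2\big).$$

Since $\|P\psi(w)\|^2=\|\psi(w)\|^2-t^2$, it follows that $\rho\le\gamma\theta_1/\|\xi\|$. This is at most $\theta$ w.o.p., as $\|\xi\|$ concentrates at $\gamma$. This completes the proof of (9).

*Proof of Theorem 1(i).* By Propositions 4 and 6, w.o.p. (3) holds, and the fibre over $y$ is the single regular point $x^*$. The spectral radius of $J$ is less than one, so $\det(I+J)>0$. Thus $\deg F=1$, and $F$ is onto. ∎

## 5. Loss of invertibility above the threshold.

In this section we show that a random target has no preimage when $g>1$. A direct count cannot show this, because sign symmetry keeps the expected number of preimages near one at every gain. We prove instead that a preimage forces the output matrix to act atypically on the all-ones vector.

### 5.1. A random linear system.

Let $y\sim N(0,I/n)$ be independent of all weights.

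**Lemma 7.** *Fix $L\ge g_1>1$. There is $\eta>0$ with the following property. Let $A$ be a deterministic $m\times n$ matrix with $m\le Cn$, $\|A\|\le L$ and $\|A\|_F^2\ge g_1^2n$. Let $V$ be as in Lemma 5. Then w.o.p. $x=(I+VA)^{-1}y$ satisfies*

$$1+\|Ax\|^2>(1+\eta)\|x\|^2 .$$

*Proof.* Put $\lambda=1+\eta$, with $\lambda\le\min\{2,(1+g_1^2)/2\}$. If the inequality fails, then $x=r\omega$ has $r\ge1/2$ and $\|A\omega\|^2\le\lambda$. By (5), w.o.p. $r\le e^{Cn^2}$.

Apply Lemma 5 to the matrix $[V,-y]$ and the map $u(x)=(Ax,1)$. The failure probability is at most $Ce^{-cn}+Cn^{5/2}p\,\Delta(A)^{1/2}$, where $p=\mathbb P_\omega(\|A\omega\|^2\le\lambda)$. It remains to bound $p^2\Delta(A)$.

For $t\ge0$, put $q=t/(1+t\lambda)$, and let $\xi$ be a standard Gaussian vector. Markov's inequality gives

$$p\le\mathbb E\,e^{-q(\|A\xi\|^2-\lambda\|\xi\|^2)/2}=(1+t\lambda)^{n/2}\det(I+tA^TA)^{-1/2}. \tag{11}$$

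We have $\log\det(I+tA^TA)\ge n(tg_1^2-t^2L^4/2)$. So a small fixed $t$ in (11) gives $p\le e^{-c_1n}$, with $c_1>0$ independent of $\eta$. Now consider

$$p^2\Delta(A)=n\int_0^\infty e^{-nt}\,p^2\det(I+tA^TA)\,dt .$$

For $t\le t_0=c_1/L^2$, the integrand is at most $e^{-c_1n}$. For $t\ge t_0$, it is at most $\big(e^{-t}(1+t\lambda)\big)^n$ by (11). Choose $\eta$ so small that $\log(1+t_0\lambda)<t_0$. By concavity, $\log(1+t\lambda)-t\le-c_2t$ for $t\ge t_0$, with $c_2>0$. Both parts of the integral are exponentially small. ∎

### 5.2. A random target is missed.

Let $F_0$ be $F$ with its biases deleted. We work with

$$G(x)=x+Vh(x).$$

For a block, $G=F_0$. For a unit, we take $V=W/\gamma$ and $h=\gamma\phi$, with $\gamma=\sqrt2\,g$; the pre-activation vector is then $x$ itself. In this case $G(Wx)=WF_0(x)$. Since $W$ is almost surely invertible, $G$ is onto exactly when $F_0$ is. Let $m$ be the number of columns of $V$.

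**Proposition 8.** *If $g>1$, then w.o.p. the equation $G(x)=y$ has no solution.*

*Proof.* For $\tau\in\mathbb R^m$ and a small $\epsilon>0$, let $\mathcal T(\tau)$ be the event

$$\Big|\frac{\|V\tau\|^2}{m}-1\Big|\le\epsilon,\qquad\frac{|\langle V\tau,y\rangle|}{\sqrt m}\le\epsilon .$$

For the all-ones vector, $\mathcal T(\mathbf 1)$ holds w.o.p. It suffices to show that $\mathcal T(\mathbf 1)$ and the existence of a solution rarely occur together.

*Step 1: sign symmetry.* For a pattern $S$, let $A_S$ be the linear map obtained from $h$ by replacing the rectifiers with the $D_j$. Put $x_S=(I+VA_S)^{-1}y$, and let $z_1,\dots,z_\ell$ be the pre-activations of this linear network at $x_S$. Call $S$ *consistent* if each $D_j$ records the positive entries of $z_j$. Every solution is $x_S$ for a consistent $S$.

If a consistent pattern has some $D_j=0$, the solution is $y$ and $h(y)=0$. This has exponentially small probability, so we discard such patterns. For the others, almost surely no entry of any $z_j$ vanishes.

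Let $\Sigma_1,\dots,\Sigma_\ell$ be diagonal sign matrices, and $\Sigma_0=I$. Make the replacements

$$W_j\to\Sigma_jW_j\Sigma_{j-1},\quad V\to V\Sigma_\ell\quad\text{(block)},\qquad V\to\Sigma_1V\Sigma_1,\quad y\to\Sigma_1y\quad\text{(unit)}.$$

They preserve the joint law and change $z_j$ into $\Sigma_jz_j$. Exactly one of the $2^N$ choices makes $S$ consistent. For that choice $\Sigma_\ell=\operatorname{diag}(\sigma)$, where $\sigma=(2D_\ell-I)\operatorname{sgn}z_\ell$, and $\mathcal T(\mathbf 1)$ becomes $\mathcal T(\sigma)$. Averaging over the choices gives

$$\mathbb P(S\text{ consistent})=2^{-N},\qquad\mathbb P(S\text{ consistent},\ \mathcal T(\mathbf 1))=2^{-N}\,\mathbb P(\mathcal T(\sigma)). \tag{12}$$

Sum over $S$. It remains to prove that $\mathcal T(\sigma)$ has exponentially small probability when $S$ is uniformly random and independent of the weights and of $y$. We work in this model from now on.

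*Step 2: the norm of $x_S$.* Fix $g_1\in(1,g)$. W.o.p. each layer has nearly half of its neurons active, and $\|A_S\|\le C$. Also w.o.p. $\|A_S\|_F^2\ge g_1^2n$. For a unit this is the count of active neurons. For a block it follows layer by layer from Gaussian concentration, since

$$\mathbb E_{W_j}\|D_jW_jA\|_F^2=2s_j^2\,\frac{\operatorname{tr}D_j}{n_j}\,\|A\|_F^2 .$$

Put $q=A_Sx_S$. By Lemma 7, w.o.p.

$$1+\|q\|^2>(1+\eta)\|x_S\|^2, \tag{13}$$

where $\eta>0$ does not depend on $\epsilon$.

*Step 3: rotation symmetry.* Let $K$ be the set of active neurons in the last layer. The unit vector $\hat q=q/\|q\|$ is supported on $K$, where it is a positive multiple of $z_\ell$. Let $Q$ be an independent uniformly random orthogonal transformation of $\mathbb R^K$, extended by the identity. Make the replacement

$$(W_\ell,V)\to(QW_\ell,VQ^T)\quad\text{(block)},\qquad(V,y)\to(QVQ^T,Qy)\quad\text{(unit)}.$$

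Since $Q$ commutes with $D_\ell$, this changes $z_\ell$ into $Qz_\ell$. It also preserves the law. Therefore $\mathbb P(\mathcal T(\sigma))=\mathbb P(\mathcal T(\tau))$, where $\tau$ equals $Q^T\operatorname{sgn}(Q\hat q)$ on $K$ and equals $\sigma$ off $K$. Decompose

$$\tau/\sqrt m=\alpha\hat q+\zeta+\zeta',$$

with $\zeta$ supported on $K$ and orthogonal to $\hat q$, and $\zeta'$ supported off $K$. Then $\alpha=\|Q\hat q\|_1/\sqrt m$ and $\alpha^2+\|\zeta\|^2+\|\zeta'\|^2=1$.

Write $X\approx Y$ if, for each fixed tolerance, $|X-Y|$ is w.o.p. below that tolerance. We have the following three facts.

- The vector $Q\hat q$ is uniform on the sphere of $\mathbb R^K$, and $|K|/m\approx1/2$. Hence $\alpha^2\approx1/\pi$.

- Replacing $Q$ by $QR$, where $R$ is orthogonal on $\mathbb R^K$ and fixes $\hat q$, preserves its law. So, given $S$, the weights and $y$, the direction of $\zeta$ is uniform in $\mathbb R^K\cap\hat q^\perp$. W.o.p. $\|V\|\le C$, and the columns of $V$ in $K$ have average squared norm $\approx1$. Concentration on the sphere gives $\|V\zeta\|^2\approx\|\zeta\|^2$, $\langle V\zeta,V\hat q\rangle\approx0$ and $\langle V\zeta,y\rangle\approx0$.

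- The columns of $V$ outside $K$ play no part in $x_S$ or the $z_j$. Given everything else, $V\zeta'$ has law $N(0,\|\zeta'\|^2I/n)$. So $\|V\zeta'\|^2\approx\|\zeta'\|^2$, and its inner products with $V\hat q$, $V\zeta$ and $y$ are $\approx0$.

Together they give

$$\frac{\|V\tau\|^2}m\approx1+\frac{\|V\hat q\|^2-1}\pi,\qquad\frac{\langle V\tau,y\rangle}{\sqrt m}\approx\frac{\langle V\hat q,y\rangle}{\sqrt\pi}.$$

Outside an event of exponentially small probability, $\mathcal T(\tau)$ therefore implies

$$\|V\hat q\|^2\ge1-7\epsilon,\qquad|\langle V\hat q,y\rangle|\le4\epsilon,\qquad\|y\|^2\ge1-\epsilon .$$

Since $x_S=y-\|q\|V\hat q$, these inequalities yield

$$\|x_S\|^2\ge(1-11\epsilon)(1+\|q\|^2).$$

This contradicts (13) once $(1-11\epsilon)(1+\eta)\ge1$. Thus $\mathcal T(\tau)$ has exponentially small probability. ∎

*Proof of Theorem 1(ii).* By Proposition 8, w.o.p. $F_0$ is not onto, and so it has degree zero. The map $F_0$ is proper and $F-F_0$ is bounded. The linear homotopy between them is therefore proper, and $\deg F=0$. By (4), every regular input has a twin.

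The range of $F_0$ is a closed cone different from $\mathbb R^n$, and the range of $F$ lies within bounded distance of it. So $F$ is not onto. ∎

The threshold can also be stated for a prescribed output, which is the relevant form when a network is run backwards as a generator.

**Corollary 9.** *Let $F$ be a block with $\beta=0$, and fix $y\ne0$. Then w.o.p. $y$ has exactly one preimage if $g<1$, and none if $g>1$.*

*Proof.* By homogeneity and rotation invariance, the number $Z$ of preimages has the same law as for a Gaussian target. If $g>1$, apply Proposition 8. Step 1 of its proof holds at every gain, and (12) gives $\mathbb EZ\le1+Ce^{-cn}$. If $g<1$, then w.o.p. $Z\ge1$ by Theorem 1(i). Hence $\mathbb P(Z\ge2)\le\mathbb EZ-\mathbb P(Z\ge1)\le Ce^{-cn}$. ∎

## 6. Deep and convolutional networks.

### 6.1. Compositions.

**Corollary 10.** *Let $\mathcal F=F_R\circ\cdots\circ F_1$ be a composition of independent units or blocks, whose depths, width bounds and layer gains come from a fixed finite list.*

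*(i) If every $F_i$ has gain less than one, then with probability at least $1-CRe^{-cn}$ the map $\mathcal F$ is onto and a given nonzero input has no twin.*

*(ii) If some $F_i$ has gain greater than one, then w.o.p. every regular input of $\mathcal F$ has a twin.*

*Proof.* For (i), the input reaching $F_i$ is independent of $F_i$. When $\beta=0$ it is almost surely nonzero, because the matrices $I+J_S$ are invertible. Apply Theorem 1(i) to each map, and remove the maps one at a time from the output end.

For (ii), the degree of $\mathcal F$ is the product of the degrees, so w.o.p. it is zero. Its affine pieces are invertible, and (4) applies. ∎

### 6.2. Convolutional layers.

Consider periodic images $X=(X_i)$ with $i\in(\mathbb Z/L)^2$ and $X_i\in\mathbb R^n$. Fix a finite set $\Lambda\subset\mathbb Z^2$ of offsets. In a unit or block, replace each weight matrix $M$ by the convolution

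$$X\mapsto\Big(\sum_{d\in\Lambda}M^{(d)}X_{i+d}\Big)_i ,$$

where the $M^{(d)}$ are independent copies of $M/\sqrt{|\Lambda|}$. Use the same biases at every pixel, and call the resulting map $F^{(L)}$.

**Corollary 11.** *If $g>1$, then w.o.p. the following holds simultaneously for all prime powers $L=p^k$: the degree of $F^{(L)}$ is divisible by $p$, and every regular image has a twin.*

*Proof.* The polynomial argument of Section 2.2 shows that, almost surely, all affine pieces of all the maps $F^{(L)}$ are invertible.

On spatially constant images, every $F^{(L)}$ acts as the same fully connected map, with matrices $\sum_dM^{(d)}$. This map has gain $g$. By Theorem 1(ii), w.o.p. some constant image $Y$ has no constant preimage.

Translations commute with $F^{(L)}$ and fix $Y$. They therefore permute the finite fibre over $Y$ and preserve local degrees. No point of this fibre is fixed by all translations, and the translation group has order $p^{2k}$. So every orbit has size divisible by $p$. Summing local degrees gives $p\mid\deg F^{(L)}$, and (4) applies. ∎

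## 7. Conclusion.

For fully connected Gaussian residual units and blocks, gain one separates two regimes. Below it, a given nonzero input is determined by its output and is recovered by the simplest fixed-point algorithm, well beyond the contractive and monotone ranges. Above it, the degree vanishes, and almost every output that the map produces has more than one preimage. No improvement of the inverse algorithm can remove this ambiguity without further information about the input.

We have not treated $g=1$, non-Gaussian or trained weights, or uniqueness for convolutions below the threshold. Above the threshold, we have not bounded the number of twins or their distance from the input.
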